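\documentclass[11pt, reqno]{amsart}
\usepackage{amsfonts, amssymb, fullpage, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{opt}{Optimization Problem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Minimax two-parameter portfolio management with unknown signal decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ma and Smith study a long/short portfolio whose trading is slowed by an
exponential moving average and by a no-trade zone. For a signal that predicts
only the next return, they find no local benefit from the average. We ask what
the two controls achieve when the manager does not know how the predictive
power of the signal is spread over time. The manager may switch once every $T$
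periods on average, and the return may load on the last $T$ signals with any
nonnegative weights. We score a rule by its worst-case fraction of the return
available to a manager who knows the weights. Either control alone scores
$T^{-1/2+o(1)}$, and the best linear filter without a no-trade zone scores
asymptotically $\sqrt{2\pi}/\log T$. The two controls together score
asymptotically $1/\sqrt{\log T}$. This is optimal up to a constant factor:
the minimax score over all causal rules is asymptotically
$2\sqrt2/\sqrt{\log T}$, and an explicit filter with a no-trade zone attains
it. We also find the sharp constants for exponential decay at an unknown rate.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Suppose a portfolio manager receives a stream of news about an asset. The
manager knows that good news raises the expected price, but not whether the
move comes in the next period, after a delay, or gradually over many periods.
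Transaction costs limit how often the position can be reversed. If news is
absorbed at once, the few available trades should be spent on exceptionally
large observations. If it is absorbed slowly, they should be spent on long
runs of mildly favorable ones. We ask how well a single rule can serve all of
these cases.

No-trade zones arise as the answer to proportional costs in the work of Magill
and Constantinides \cite{MC}. For a capped position and a Markov predictor,
de Lataillade, Deremble, Potters and Bouchaud \cite{LDPB} showed that it is
optimal to flip between the extreme positions at two symmetric thresholds.
Quadratic costs lead instead to linear filters, as in G\^arleanu and Pedersen
\cite{GP} and, for general stationary predictors, Smerlak \cite{Sm}. Wildi
\cite{Wi} optimizes a linear filter under a constraint on its rate of sign
changes. Ma and Smith \cite{MS1} put an exponential moving average and a
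no-trade zone into one two-parameter rule. In their model the signal predicts
a single return, and they conclude that using no averaging is locally optimal.
In \cite{MS2} they allow one more lag and expand the optimal policy for small
costs.

These policies are all computed from a known relation between signal and
return. The effect of a wrong parameter on particular strategies has been
studied for trend filters \cite{BLA} and for price impact \cite{HBMMW}. We know
of no earlier guarantee under a trading constraint that is uniform over decay
profiles, and of no limit on such guarantees that applies to all strategies.

In this paper we obtain both, with sharp constants. They show why one would
want both controls of \cite{MS1}. Used alone, each loses a power of the holding
time. Used together, they lose only the square root of its logarithm, and a
loss of that order cannot be avoided.

\begin{rem}
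The mechanism is as follows. A slow average behaves locally like a random walk,
and a no-trade zone makes the manager buy only when this walk sets a record.
At a record, the last $n$ steps add up to order $\sqrt n$ for all $n$
simultaneously. Each trade is therefore moderately well timed on every scale.
\end{rem}

\section{Problem Formulation}
Let $X_t$, $t\in\mathbb Z$, be iid standard Gaussian variables, with density
$f$ and distribution function $F$. The return earned by the position chosen at
time $t$ is
\[
Y_t=\sum_{k\ge0}\rho_kX_{t-k}+\xi_t,
\]
where $\xi$ is centered noise, independent of the signals and positions. We
call $\rho$ the \emph{profile}. The model of \cite{MS1} has $\rho_k=0$ for
$k\ge1$.

Throughout, $T$ is a large integer and $L=\log T$. Positive constants $c,C$ may
change from line to line. They may depend on parameters declared fixed, but not
on $T$, on the horizon, or on the lag. The norm $\|\cdot\|$ is that of $\ell^2$.

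\subsection{Constraining the signal}
\begin{defn}[Profile classes]
The class $\cP_1$ consists of all nonzero profiles with $\rho_k\ge0$ for $k<T$
and $\rho_k=0$ for $k\ge T$. The class $\cP_2$ consists of all nonzero finite
nonnegative combinations of the profiles $(\lambda^k)_{k\ge0}$ with
$0\le\lambda\le1-1/T$. We set
\[
\Lambda_1=2,\qquad \Lambda_2=\sqrt{2\pi}.
\]
\end{defn}
Each class is generated by its \emph{basic profiles of horizon $n$}:
\begin{align*}
\cP_1:&\quad \rho_k=n^{-1/2}\,\mathbf 1_{\{k=n-1\}},&& n\in\{1,\dots,T\},\\
\cP_2:&\quad \rho_k=\sqrt{1-\lambda^2}\,(1-\lambda)\lambda^k,\quad
\lambda=1-1/n,&& n\in[1,T].
\end{align*}
Their tail sums $R_j=\sum_{k\ge j}\rho_k$ are $n^{-1/2}\mathbf 1_{\{j<n\}}$ and
$\sqrt{1-\lambda^2}\lambda^j$ respectively, so $\|R\|=1$. The basic profiles of
$\cP_i$ satisfy
\begin{gather}
\sum_k\rho_k\le\sqrt{2/n},\qquad
\sum_{n/2\le k+1\le\lceil n\rceil}\rho_k\ge\frac1{8\sqrt n},\label{B1}\\
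\lim_{B\to\infty}\sup_n\sum_{k+1>Bn}\rho_k\sqrt{k+1}=0,\qquad
\lim_{n\to\infty}2\sum_k\rho_k\sqrt{k+1}=\Lambda_i.\label{B2}
\end{gather}
For $\cP_1$ these are immediate. For $\cP_2$, \eqref{B1} follows from
$\lambda^{\lceil n/2\rceil-1}\ge1/2$ and $\lambda^n\le1/e$, and \eqref{B2}
follows by comparison with $\int_0^\infty\sqrt{2x}\,e^{-x}dx=\sqrt{\pi/2}$.

\subsection{Constraining the portfolio}
\begin{defn}[Admissible strategy]
A strategy is a process $W_t\in\{-1,1\}$, jointly stationary with $X$, such
that $(W_s,X_s)_{s\le t}$ is independent of $(X_s)_{s>t}$ for every $t$. It is
admissible if its trading frequency $p(W)=P(W_0\ne W_{-1})$ is at most $1/T$.
\end{defn}
Randomization is allowed. Positions in $[-1,1]$ would add nothing: if $\zeta$
is an independent uniform variable on $[-1,1]$, then
$\operatorname{sign}(W_t-\zeta)$ has the same expected return as $W$ and has
trading frequency $\frac12\E|W_0-W_{-1}|$. We use $p(W)$ in place of the
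survival time of \cite{MS1} because it is defined for every strategy. As in
\cite{MS1}, the rule reacts to signals only and is not refitted to realized
returns.

\begin{defn}[Filter with a no-trade zone]
Given a unit vector $a=(a_j)_{j\ge0}$ and $\eta\ge0$, put
$Z_t=\sum_ja_jX_{t-j}$. Let $W^{a,\eta}_t$ be the sign of $Z_s$ at the last time
$s\le t$ with $|Z_s|\ge\eta$. The two-parameter rule of \cite{MS1} is the case
\[
a_j=\beta\alpha^j,\qquad 0\le\alpha<1,\qquad \beta=\sqrt{1-\alpha^2}.
\]
\end{defn}
The time $s$ exists by ergodicity. We compare five sets of admissible
strategies:
\begin{center}
\begin{tabular}{ll}
$\cS_{\rm ema}$ & two-parameter rules with $\eta=0$,\\
$\cS_{\rm zone}$ & two-parameter rules with $\alpha=0$,\\
$\cS_{\rm two}$ & all two-parameter rules,\\
$\cS_{\rm lin}$ & the rules $W^{a,0}$, with an arbitrary filter $a$,\\
$\cS_{\rm all}$ & all strategies.
\end{tabular}
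\end{center}

\subsection{The optimization problem}
\begin{defn}[Correlation function and efficiency]
The response of $W$ at lag $k$ is $m_k=\E[W_0X_{-k}]$. We put
\[
K(W,\rho)=\E[W_0Y_0]=\sum_k\rho_km_k,\qquad
K^*(\rho)=\sup_{W\in\cS_{\rm all}}K(W,\rho),\qquad
e_i(W)=\inf_{\rho\in\cP_i}\frac{K(W,\rho)}{K^*(\rho)}.
\]
\end{defn}
Thus $K^*$ is the return of a manager who knows the profile and has the same
trading budget.

\begin{opt}\label{prob}
For $i=1,2$ and each set $\cS$ above, determine
$\cE_i(\cS)=\sup_{W\in\cS}e_i(W)$.
\end{opt}
Since $K$ is linear and $K^*$ is sublinear in $\rho$, a nonnegative lower bound
on $e_i(W)$ need only be checked on basic profiles.

\section{Main results}
\begin{theorem}\label{main}
Let $i\in\{1,2\}$. As $T\to\infty$, the following hold.
\begin{enumerate}
\item $\cE_i(\cS_{\rm ema})\asymp T^{-1/2}$ and
$\cE_i(\cS_{\rm zone})\asymp T^{-1/2}\sqrt{\log T}$.
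\item $\cE_i(\cS_{\rm two})\sim1/\sqrt{\log T}$. This is attained
asymptotically by fixing any $\eta>0$ and choosing $\alpha$ so that
$p(W)=1/T$, in which case $1-\alpha\asymp1/T$.
\item $\cE_i(\cS_{\rm lin})\sim\sqrt{\pi/2}\,\Lambda_i/\log T$.
\item $\cE_i(\cS_{\rm all})\sim\sqrt2\,\Lambda_i/\sqrt{\log T}$. This is
attained asymptotically, for both classes at once, by a finite filter with a
no-trade zone.
\end{enumerate}
\end{theorem}
The two-parameter rule is therefore asymptotically minimax up to the factor
$2\sqrt2$ on $\cP_1$ and $2\sqrt\pi$ on $\cP_2$. No linear filter reaches its
order without a no-trade zone. Part (2) rests on a square-root law for the
response. Put
\[
u_j=\binom{2j}{j}4^{-j},\qquad U_k=\sum_{j=0}^ku_j=(2k+1)u_k.
\]

\begin{theorem}\label{root}
Along any sequence of two-parameter rules with $\eta>0$, $\beta\eta\to0$ and
$\beta/\eta\to0$,
\[
\frac{m_k}{2p(W)}\longrightarrow\sqrt2\,U_k\qquad\text{for each }k\ge0.
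\]
\end{theorem}
Here $U_k\sim2\sqrt{k/\pi}$. The exponent $1/2$ is familiar from the linear
response of threshold devices driven by diffusions; see \cite{BCFA} for
neurons, and \cite{Me} for the response theory of the Schmitt trigger.
Logarithmic prices for not knowing a scale are familiar in statistics from the
work of Lepski \cite{Le}.

In \S\ref{sec:corr} we bound the response of an arbitrary strategy and estimate
$K^*$. In \S\ref{sec:surv} we express the response of the two-parameter rule
through survival times and prove Theorem \ref{root}. Theorem \ref{main} is
proved in \S\ref{sec:sol}. Two technical lemmas are proved in the appendices.

\section{Properties of the correlation function}\label{sec:corr}
A manager who uses the whole budget trades $2/T$ units per period, so we
normalize:
\[
G(W,\rho)=\tfrac T2K(W,\rho),\qquad G^*(\rho)=\tfrac T2K^*(\rho),\qquad
v_j=\tfrac T2\E[(W_0-W_{-1})X_{-j}].
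\]
Stationarity gives $v_j=\frac T2(m_j-m_{j-1})$, and causality gives $m_{-1}=0$.
Hence
\begin{equation}\label{pair}
G(W,\rho)=\sum_{j\ge0}R_jv_j.
\end{equation}

\subsection{Estimating the contribution of a trade}
\begin{lem}\label{norm}
Every admissible strategy has $\|v\|\le\sqrt{2\log(2T)}$. Every strategy in
$\cS_{\rm lin}$ has $\|v\|\le\sqrt{\pi/2}$.
\end{lem}
\begin{proof}
Let $a$ be a unit vector and $Z_0=\sum_ja_jX_{-j}$. For an event $\Omega$ of
probability $x>0$, Jensen's inequality gives
$\exp(s\E[Z_0\mid\Omega])\le e^{s^2/2}/x$ for all real $s$. Hence
$|\E[Z_0;\Omega]|\le x\sqrt{2\log(1/x)}$, and this bound increases on
$(0,1/2]$. Upward and downward switches each have probability at most $1/(2T)$.
Applying the bound to both gives $\sum_ja_jv_j\le\sqrt{2\log(2T)}$.

For $W=W^{a,0}$, Gaussian regression and the arcsine law
$\E[Z_0Z_1]=\cos(\pi p(W))$ give
\begin{equation}\label{lin}
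m_k=\sqrt{2/\pi}\,a_k,\qquad
\|(a_j-a_{j-1})_{j\ge0}\|=2\sin(\pi p(W)/2),
\end{equation}
where $a_{-1}=0$. The second claim follows.
\end{proof}

\subsection{Estimating the return of an informed manager}
\begin{lem}\label{oracle}
Fix $\epsilon\in(0,1)$, and let $\rho$ be a basic profile of horizon $n$.
\begin{enumerate}
\item $G^*(\rho)\le(1+\epsilon)\sqrt{2\log(T/n)}+C$.
\item $G^*(\rho)\ge(1-o(1))\sqrt{2\log(T/n)}$, uniformly for
$n\le T^{1-\epsilon}$.
\item $G^*(\rho)\ge c$ if $n=\lfloor T/2\rfloor$.
\end{enumerate}
\end{lem}
\begin{proof}
We first prove (1). Let $Z_t=\sum_jR_jX_{t-j}$ and $b=\lfloor n\rfloor$, and set
\[
M=\max_{1\le t\le b}|Z_t|,\qquad
\Xi=M+\max_{0\le s<t\le b}\frac{|Z_t-Z_s|}{((t-s)/n)^{1/3}}.
\]
We have $\E Z_t^2=1$ and $\E(Z_t-Z_s)^2\le2|t-s|/n$. By Kolmogorov's continuity
criterion, applied to the rescaled linear interpolation of $Z$, every moment of
$\Xi$ is bounded uniformly in $n$.

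Let $W$ be admissible, let $\nu$ count its switches at times $1,\dots,b$, and
let $\Gamma=\sum_{t=1}^b(W_t-W_{t-1})Z_t$. Then $\E\nu\le b/T$, and
$G(W,\rho)=\frac T{2b}\E\Gamma$ by \eqref{pair}. Clearly $\Gamma\le2M\nu$. The
switches alternate in direction, so we may also group them in consecutive
pairs, with at most one left over. The pairs span disjoint intervals of total
length at most $n$. H\"older's inequality then gives
$\Gamma\le2\Xi\nu^{2/3}\le2\nu+2\Xi^3$. For $x\ge1$, use the first bound on
$\{M\le x\}$ and the second on its complement:
\[
G(W,\rho)\le x+\frac Tb\,\E[\Xi^3;M>x].
\]
Take $x=1+\E M+(1+\epsilon)\sqrt{2\log(T/n)}$. The Gaussian concentration
inequality $P(M>\E M+s)\le e^{-s^2/2}$ gives
$P(M>x)\le(n/T)^{(1+\epsilon)^2}$. By H\"older's inequality,
$\E[\Xi^3;M>x]\le Cn/T$. This proves (1).

For the lower bounds, take an integer $b\le T/2$ and define $\eta$ by
$F(-\eta)=b/T$. Let $a$ be the unit vector proportional to
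$(R_j-R_b)_{0\le j<b}$. Review the position every $b$ periods, with an
independent uniform phase. At a review time $t$, apply the thresholds $\pm\eta$
to $\sum_{j<b}a_jX_{t-j}$. This sum uses only signals that arrived after the
previous review. Hence $p(W)=1/T$, and $v_j=(T/b)f(\eta)a_j$ for $j<b$.

Given the phase, $W_0$ is nondecreasing in every signal, so all $m_k$ are
nonnegative. Dropping the lags $k\ge b$, we obtain
\[
G^*(\rho)\ge\sum_{j<b}(R_j-R_b)v_j
=\frac{f(\eta)}{F(-\eta)}\Big(\sum_{j<b}(R_j-R_b)^2\Big)^{1/2}.
\]
For (2), take $b=\lceil nL\rceil$. The last sum tends to $1$ uniformly, and
$f(\eta)/F(-\eta)\ge\eta\sim\sqrt{2\log(T/n)}$. For (3), take $b=n$ and note
that $R_j-R_b\ge1/(8\sqrt n)$ for $j\le n/2$.
\end{proof}

Part (3) and \eqref{B1} show that every admissible strategy satisfies
\begin{equation}\label{slow}
e_i(W)\le C\sqrt T\,\sup_k|m_k|.
\end{equation}

\subsection{The response of a filter with a no-trade zone}
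The next identity is a Gaussian version of the Margulis--Russo formula for
pivotal coordinates.
\begin{lem}\label{pivot}
Let $W=W^{a,\eta}$ with $a_0>0$ and $\eta>0$. Then
$m_k=\sum_{j=0}^kI_ja_{k-j}$, where
\[
I_j=4f(\eta)\,P\big(W_{-1}=-1,\ |Z_1|<\eta,\dots,|Z_j|<\eta\ \big|\ Z_0=\eta\big).
\]
\end{lem}
\begin{proof}
Differentiating the Gaussian density shows that $m_k$ is the derivative of
$\E W_0$ at $h=0$ when $X_{-k}$ is replaced by $X_{-k}+h$. This replacement adds
$ha_{k-j}$ to $Z_{-j}$ for $0\le j\le k$ and leaves earlier values unchanged.
Given $(X_s)_{s<-k}$, the vector $(Z_{-k},\dots,Z_0)$ is Gaussian with a fixed
nonsingular covariance, and $\{W_0=1\}$ is a finite union of boxes. The
derivative is therefore a sum of integrals over the faces $Z_{-j}=\pm\eta$.

Raising $Z_{-j}$ through $\eta$ raises $W_0$ by $2$ if $W_{-j-1}=-1$ and
$Z_{-j+1},\dots,Z_0$ all lie in $(-\eta,\eta)$. Otherwise it has no effect. By
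stationarity this face contributes $\frac12I_ja_{k-j}$. The face
$Z_{-j}=-\eta$ contributes the same amount, by the symmetry $X\mapsto-X$.
\end{proof}

\section{Survival times in the no-trade zone}\label{sec:surv}
In this section $W$ is a two-parameter rule with $\eta>0$, so that
$Z_t=\alpha Z_{t-1}+\beta X_t$. Write $P_x$ for the law of this chain started
at $x$, and define
\[
\tau=\min\{t\ge1:|Z_t|\ge\eta\},\qquad q(x)=P_x(Z_\tau\le-\eta),\qquad
s_j=P_\eta(\tau>j).
\]
Two chains driven by the same signals stay ordered, so $q$ is nonincreasing.
By symmetry, $q(0)=1/2$. The stationary chain is reversible, so
$P(W_{-1}=-1\mid Z_0=x)=q(x)$. Since past and future are independent given
$Z_0$, Lemma \ref{pivot} yields the exact formulas
\begin{equation}\label{exact}
m_0=4\beta f(\eta)q(\eta),\qquad m_k=m_0\sum_{j=0}^ks_j\alpha^{k-j}.
\end{equation}
We also have
\begin{equation}\label{freq}
p(W)=2\int_\eta^\infty f(x)q(x)\,dx.
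\end{equation}

We compare the chain with the random walk $S_t=X_1+\dots+X_t$. The Sparre
Andersen theorem \cite[XII.7]{Fe} states that $P(S_1<0,\dots,S_j<0)=u_j$.

\begin{lem}\label{surv}
For all $j\ge0$, $s_j\ge u_j-2q(\eta)$.
\end{lem}
\begin{proof}
Let $\Omega$ be the event that $Z_t\le0$ for some $t\le\tau$. From the first
such time, the chain exits at the bottom with probability at least $1/2$.
Hence $P_\eta(\Omega)\le2q(\eta)$. If $\Omega$ fails and $S_1,\dots,S_j<0$,
induction gives $0<Z_t\le\eta+\beta S_t<\eta$ for $1\le t\le j$.
\end{proof}

\begin{lem}\label{rate}
For fixed $\eta>0$, the frequency $p(W)$ is continuous in $\alpha\in[0,1)$, and
$p(W)\asymp1-\alpha$.
\end{lem}
\begin{proof}
Each $Z_t$ is almost surely continuous in $\alpha$, and $P(|Z_t|=\eta)=0$. Thus
$W_0$ and $W_{-1}$ are almost surely constant near any given $\alpha$, which
proves continuity. For the upper bound,
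\[
2\eta\,p(W)\le\E[(W_0-W_{-1})Z_0]=(1-\alpha)\E[W_0Z_0]\le1-\alpha.
\]
For the lower bound, let $b=\lceil1/(1-\alpha)\rceil$. The correlation of $Z_0$
and $Z_b$ lies in $[0,1/e]$, so
$b\,p(W)\ge P(Z_0\le-\eta,\ Z_b\ge\eta)\ge c$.
\end{proof}

\begin{lem}\label{ladder}
If $\beta\eta\to0$ and $\beta/\eta\to0$, then $m_0/(2p(W))\to\sqrt2$.
\end{lem}
The proof is in Appendix \ref{appA}. It rescales $q$ near the upper threshold
and identifies the limit through a Wiener--Hopf equation.

\begin{proof}[Proof of Theorem \ref{root}]
The variables $y_t=(\eta-Z_t)/\beta$ satisfy
\begin{equation}\label{rescale}
y_t=\alpha y_{t-1}+h-X_t,\qquad h=(1-\alpha)\eta/\beta\le\beta\eta,
\end{equation}
and the no-trade zone becomes $(0,d)$ with $d=2\eta/\beta$. The hypotheses give
$\alpha\to1$, $h\to0$ and $d\to\infty$. Hence $s_j\to u_j$ for each $j$. Now
apply \eqref{exact} and Lemma \ref{ladder}.
\end{proof}

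\section{Solution to the optimization problem}\label{sec:sol}
\subsection{One control}
We prove Theorem \ref{main}(1). Write $p=p(W)$. By \eqref{lin} and
\eqref{exact},
\[
m_k=\sqrt{2/\pi}\,\sin(\pi p)\cos^k(\pi p)\ \text{ on }\cS_{\rm ema},\qquad
m_k=2f(\eta)(1-2p)^k\ \text{ on }\cS_{\rm zone},
\]
with $p=F(-\eta)$ in the second case. In both cases \eqref{slow} gives
$e_i(W)\le C\sqrt T\,m_0$. The response $m_0$ is largest at $p=1/T$, where it
has order $1/T$ and $\sqrt L/T$ respectively.

At $p=1/T$ we also have $m_k\ge cm_0$ for $k<T$. On a basic profile,
\eqref{B1} gives $G\ge cTm_0/\sqrt n$, and Lemma \ref{oracle}(1) gives
$G^*\le C\sqrt{T/n}$. Thus $e_i(W)\ge c\sqrt T\,m_0$. \qed

\subsection{Two controls}
We prove Theorem \ref{main}(2). We have
$\sqrt{k+1}\le U_k\le C\sqrt{k+1}$, where the first inequality follows from
$U_k/U_{k-1}=1+1/(2k)$. Also $\sum_kU_k\lambda^k=(1-\lambda)^{-3/2}$. On a basic
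profile, $\sum_k\rho_kU_k$ therefore equals $U_{n-1}/\sqrt n$ or
$\sqrt{1+\lambda}$. In either case
\begin{equation}\label{one}
\sum_k\rho_kU_k\ge1.
\end{equation}

\emph{Lower bound.} Fix $\eta>0$. At $\alpha=0$ the frequency is
$F(-\eta)>1/T$. By Lemma \ref{rate} we can choose $\alpha$ with $p(W)=1/T$, and
then $1-\alpha\asymp\beta^2\asymp1/T$. Lemma \ref{ladder} gives
$\frac T2m_0\to\sqrt2$, so $q(\eta)\le C/\sqrt T$ by \eqref{exact}. For
$0\le l\le k$, Lemma \ref{surv} and \eqref{exact} now give
\[
m_k\ge m_0\alpha^k\sum_{j\le l}s_j
\ge m_0\alpha^kU_l\big(1-C\sqrt{(l+1)/T}\big).
\]
Take first $l=k$, and then $l=\min(k,\lfloor\delta T\rfloor)$ with a small
constant $\delta$. We obtain
\begin{align}
\tfrac T2m_k&\ge(\sqrt2-o(1))U_k&&\text{uniformly for }k\le TL^{-1/4},
\label{sharp}\\
\tfrac T2m_k&\ge c\sqrt{k+1}&&\text{for }k<T.\label{crude}
\end{align}
All the remaining responses are nonnegative.

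Let $\rho$ be basic with horizon $n$. If $n\le TL^{-1/2}$, then \eqref{sharp},
\eqref{one} and \eqref{B2} give $G\ge\sqrt2-o(1)$ uniformly, while
$G^*\le\sqrt{2\log(2T)}$ by \eqref{pair} and Lemma \ref{norm}. If
$n>TL^{-1/2}$, then \eqref{crude} and \eqref{B1} give $G\ge c$, while
$G^*\le C\sqrt{\log L}$ by Lemma \ref{oracle}(1). Hence
$e_i(W)\ge(1-o(1))/\sqrt L$.

\emph{Upper bound.} Consider any sequence of admissible two-parameter rules
with $T\to\infty$ and $e_i(W)\ge1/(2\sqrt L)$. Both parameters may vary with
$T$. By part (1), $\eta>0$ for large $T$. We check the hypotheses of Lemma
\ref{ladder}.

The basic profile with $n=1$ has $G=\frac T2m_0$ and $G^*\sim\sqrt{2L}$. It
follows that $c/T\le m_0\le C\sqrt L/T$. Since $m_0\le4f(\eta)$, we get
$\eta\le C\sqrt L$. By \eqref{exact} and \eqref{slow},
\[
\min\Big(\frac1{1-\alpha},\ \sum_js_j\Big)\ge\sup_k\frac{m_k}{m_0}
\ge\frac{c\sqrt T}{L}.
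\]
Thus $\beta^2\eta^2\le CL^2/\sqrt T\to0$. From any state, the chain lands in the
zone with probability at most $P(|X_0|<\eta/\beta)$. Hence
$s_j\le P(|X_0|<\eta/\beta)^j$, and $\sum_js_j\to\infty$ forces
$\beta/\eta\to0$. Lemma \ref{ladder} now gives
$\frac T2m_0\le m_0/(2p(W))\to\sqrt2$. Testing on the profile with $n=1$, we
conclude that $e_i(W)\le(1+o(1))/\sqrt L$. \qed

\subsection{Upper bounds for arbitrary filters and strategies}
Widely separated horizons have nearly orthogonal vectors $R$, so one vector $v$
cannot align with all of them. The sharp form of this observation is given by
the inequalities of Hardy and Hilbert \cite[Ch.~IX]{HLP}:
\[
\sum_{n\ge1}\Big(\frac1n\sum_{j<n}v_j\Big)^2\le4\|v\|^2,\qquad
\int_0^1\Big(\sum_jv_j\lambda^j\Big)^2d\lambda
=\sum_{j,k}\frac{v_jv_k}{j+k+1}\le\pi\|v\|^2.
\]
Write $G_n$ for $G(W,\rho)$ on the basic profile of horizon $n$. Using
\eqref{pair}, and $dn/n=d\lambda/(1-\lambda)$ for $\cP_2$, we get
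\[
\sum_{n=1}^T\frac{G_n^2}n\le\Lambda_1^2\|v\|^2\ \text{ on }\cP_1,\qquad
\int_1^TG_n^2\,\frac{dn}n\le\Lambda_2^2\|v\|^2\ \text{ on }\cP_2.
\]
Suppose $e_i(W)>0$, and fix $\epsilon\in(0,1)$. By Lemma \ref{oracle}(2), the
left side is at least
\[
(1-o(1))\,e_i(W)^2\int_1^{T^{1-\epsilon}}2\log\frac Tn\,\frac{dn}n
=(1-\epsilon^2-o(1))\,e_i(W)^2L^2.
\]
Since $\epsilon$ is arbitrary, $e_i(W)\le(\Lambda_i+o(1))\|v\|/L$ uniformly in
$W$. Lemma \ref{norm} gives the upper bounds in Theorem \ref{main}(3) and (4).
\qed

\subsection{A minimax filter}
We attain these bounds with a near-extremal sequence for the two inequalities.
Fix $\epsilon\in(0,1)$, and put
\[
N=\lfloor TL^{-3/4}\rfloor,\qquad \ell=\log N,\qquad
\psi(x)=\sqrt{2\log(N/x)+2\epsilon\ell}\quad(1\le x\le N).
\]
Define a filter by
\begin{equation}\label{filter}
a_0=\frac{\sqrt\epsilon}D,\qquad
a_j=\frac{\psi(j)}{D\ell\sqrt j}\quad(1\le j<N),\qquad a_j=0\quad(j\ge N),
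\end{equation}
where $D$ is chosen so that $\|a\|=1$. Comparison with an integral gives,
uniformly for $1\le k<N$,
\begin{equation}\label{tail}
D^2\sum_{j\ge k}a_j^2=y^2+2\epsilon y+O(1/\ell),\qquad y=\log(N/k)/\ell.
\end{equation}
In particular $D^2=1+3\epsilon+O(1/\ell)$. Let $A_k=a_0+\dots+a_k$. We have
$\sum_{j=1}^kj^{-1/2}\ge2\sqrt{k+1}-2$, and $2\psi/\ell\le\sqrt\epsilon$ for
large $T$. Therefore
\begin{equation}\label{partial}
A_k\ge\frac{2\sqrt{k+1}\,\psi(k+1)}{D\ell}\qquad(0\le k<N).
\end{equation}

\begin{lem}\label{transfer}
For large $T$, every basic profile of $\cP_i$ satisfies
\[
Q(\rho):=\sum_{k<T}e^{-2k/T}A_k\rho_k\ \ge\
\frac{\Lambda_i}{(1+3\epsilon)^2}\cdot\frac{G^*(\rho)}L.
\]
\end{lem}
\begin{proof}
We bound $G^*$ by Lemma \ref{oracle}(1) in each of three ranges.

If $n\le\sqrt L$, then $A_k\ge a_0$ and \eqref{B1} give $Q\ge cL^{-1/4}$,
whereas $G^*/L\le CL^{-1/2}$.

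If $n\ge N/\log L$, then for $k+1\ge n/2$ we have
$A_k\ge c\sqrt{\min(k+1,N)/L}\ge c\sqrt n\,L^{-7/8}$ by \eqref{partial}. So
\eqref{B1} gives $Q\ge cL^{-7/8}$, whereas $G^*/L\le C\sqrt{\log L}/L$.

In the remaining range, keep only the terms with $k+1\le n\log L$. For these
terms $k<N$ and $e^{-2k/T}=1-o(1)$. Also $\psi(k+1)\ge(1-o(1))\psi(n)$, because
$\psi^2\ge2\epsilon\ell$. By \eqref{partial} and \eqref{B2},
\[
Q\ge(\Lambda_i-o(1))\frac{\psi(n)}{DL}
\]
uniformly. For large $T$ we have $\psi(n)^2\ge2\log(T/n)$, and
$\psi(n)\to\infty$, so $G^*\le(1+2\epsilon)\psi(n)$. The claim follows since
$D\to\sqrt{1+3\epsilon}$.
\end{proof}

\begin{lem}\label{isolated}
Let $a$ be the filter \eqref{filter}, and define $\eta$ by $F(-\eta)=1/T$. Then
$W^{a,\eta}$ is admissible, its responses are nonnegative, and uniformly for
$k<T$,
\[
\tfrac T2m_k\ge(1-o(1))\sqrt{2L}\,e^{-2k/T}A_k.
\]
\end{lem}
The proof is in Appendix \ref{appB}. The two lemmas give
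\[
e_i(W^{a,\eta})\ge\frac{1-o(1)}{(1+3\epsilon)^2}\cdot
\frac{\sqrt2\,\Lambda_i}{\sqrt L}.
\]
Letting $\epsilon\to0$ sufficiently slowly with $T$ proves Theorem
\ref{main}(4).

For part (3), we pass the same filter through a slow average. Let
\[
\theta=(1-\epsilon)\pi/T,\qquad a'_k=\theta\sum_{j\le k}a_j\alpha^{k-j}.
\]
The norm $\|a'\|$ equals $\theta$ at $\alpha=0$ and tends to infinity as
$\alpha\to1$. Choose $\alpha$ so that $\|a'\|=1$. Then
$1\le\theta\sum_ja_j/\sqrt{1-\alpha^2}$, which gives
$1-\alpha\le\theta^2N=o(1/T)$. The sequence
$a'_k-a'_{k-1}=\theta a_k-(1-\alpha)a'_{k-1}$ has norm at most
$\theta+o(1/T)$. By \eqref{lin}, for large $T$ the rule $W^{a',0}$ is
admissible and satisfies
\[
\tfrac T2m_k\ge(1-\epsilon)\sqrt{\pi/2}\,\alpha^kA_k
\ge(1-\epsilon)\sqrt{\pi/2}\,e^{-2k/T}A_k.
\]
Applying Lemma \ref{transfer} and letting $\epsilon\to0$ completes the proof of
Theorem \ref{main}. \qed

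\medskip
The worst case for the slow two-parameter rule is attained asymptotically in
the one-period model of \cite{MS1}. When predictive power decays slowly, the
same rule loses only a constant factor.
\begin{cor}
Let $W$ be the rule of Theorem \ref{main}(2). Fix $\gamma\le3/2$, and let
$\rho_k=(k+1)^{-\gamma}\mathbf 1_{\{k<T\}}$. Then
$\liminf_{T\to\infty}K(W,\rho)/K^*(\rho)>0$. For $\gamma=3/2$, this lower limit
is at least $1/\sqrt\pi$.
\end{cor}
\begin{proof}
If $\gamma<3/2$, then \eqref{crude} gives $G\ge cT^{3/2-\gamma}$. Sublinearity
and Lemma \ref{oracle}(1) give
\[
G^*\le C\sum_{n\le T}n^{1/2-\gamma}\big(1+\sqrt{\log(T/n)}\big)
\le CT^{3/2-\gamma}.
\]
If $\gamma=3/2$, then \eqref{sharp} gives $G\ge(2\sqrt{2/\pi}-o(1))L$. Since
$R_0\le3$ and $R_j\le2/\sqrt j$ for $j\ge1$, \eqref{pair} and Lemma \ref{norm}
give $G^*\le(2\sqrt2+o(1))L$.
\end{proof}

\section{Directions for future investigation}
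1. \emph{Moderate holding times.} Our constants are limits in $\log T$ and are
approached slowly. For example, $2\sqrt2/\sqrt{\log T}$ exceeds one until
$T>e^8$. It would be useful to compare the rules at realistic values of $T$.

2. \emph{Learning the profile.} A manager who observes returns for long enough
can estimate a constant profile. Theorem \ref{main} describes what is possible
without such estimates. The transition between the two regimes remains to be
studied.

\appendix

\section{The return per trade of a slow average}\label{appA}
We prove Lemma \ref{ladder}. The limiting equation below is the one studied by
Spitzer \cite{Sp}, and we include the uniqueness argument that we need. We use
his formula for the mean ladder height \cite[XVIII.5]{Fe}: if
$\sigma=\min\{t\ge1:S_t\le0\}$ for the standard Gaussian walk, then
$\E|S_\sigma|=1/\sqrt2$.

With $h$ and $d$ as in \eqref{rescale}, define
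\[
g(y)=\frac{q(\eta-\beta y)}{q(\eta)},\qquad
\tilde g(y)=\begin{cases}0,&y\le0,\\ g(y),&0<y<d,\\ 1/q(\eta),&y\ge d.\end{cases}
\]
Both functions are nondecreasing, and $g(0)=1$. Conditioning on the first step
gives
\begin{equation}\label{step}
g(y)=\E\,\tilde g(\alpha y+h-X_1)\qquad(y\in\mathbb R).
\end{equation}
By \eqref{exact} and \eqref{freq},
\begin{equation}\label{ratio}
\frac{2p(W)}{m_0}=\int_0^\infty e^{-\beta\eta y-\beta^2y^2/2}g(-y)\,dy.
\end{equation}

\emph{An a priori bound.} We may assume that $h\le1$ and $\alpha\ge1/2$. Since
$(1-\alpha)d=2h$, we have $\alpha y+h\ge y-1$ for $0\le y<d$. For such $y$,
\eqref{step} gives $\tilde g(y+1)\le C_0g(y)$, where $C_0=1/F(-2)$. Induction on
integers and monotonicity give $\tilde g(y)\le C_0^{y+1}$ for all $y$. Using
\eqref{step} again, we get $g(-y)\le C\,C_0^{-y/2}$ for $y\ge0$.

\emph{Passing to the limit.} By Helly's theorem, every subsequence has a further
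subsequence along which $\tilde g$ converges almost everywhere. By dominated
convergence in \eqref{step}, $g$ then converges pointwise to a continuous
nondecreasing function $g_\infty$ of at most exponential growth. Since
$d\to\infty$,
\[
g_\infty(y)=\int_0^\infty g_\infty(z)f(y-z)\,dz\quad(y\in\mathbb R),\qquad
g_\infty(0)=1.
\]
Moreover, \eqref{ratio} converges to $J=\int_{-\infty}^0g_\infty(y)\,dy<\infty$.
It suffices to show that $J=1/\sqrt2$.

\emph{Identifying the limit.} Let $\mu$ be the measure on $[0,\infty)$ with
$\mu([0,z])=g_\infty(z)$. By Fubini's theorem,
$g_\infty(y)=\int F(y-z)\,\mu(dz)$ for all real $y$. Hence
\begin{equation}\label{WH}
\mu(dy)=\delta_0(dy)+\mathbf 1_{\{y>0\}}(f*\mu)(y)\,dy
\end{equation}
and
\[
g_\infty(y)\mathbf 1_{\{y<0\}}
=\int\big(F(y-z)-\mathbf 1_{\{y\ge z\}}\big)\,\mu(dz).
\]
Integrating the last identity over $y\le x$ gives, for every $x\ge0$,
\[
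J=\int\varphi(x-z)\,\mu(dz),\qquad\varphi(s)=\E(X_1-|s|)^+>0.
\]
Thus $\mu$ has uniformly bounded mass on unit intervals, and $f*\mu$ is bounded.

Iterating \eqref{WH} shows that $\mu$ dominates
$\mu_0=\sum_{j\ge0}P(\sigma>j,\ S_j\in\cdot\,)$, which also solves \eqref{WH}.
The difference $\mu-\mu_0$ has a bounded density $w\ge0$ satisfying
$w=\mathbf 1_{(0,\infty)}\,(f*w)$. Consequently
\[
w(y)\le\|w\|_\infty\,P(y+S_1>0,\dots,y+S_j>0)\longrightarrow0
\qquad(j\to\infty).
\]
So $\mu=\mu_0$. For $y\ge0$ this gives
$g_\infty(-y)=\int F(-y-z)\,\mu_0(dz)=P(S_\sigma\le-y)$. Therefore
$J=\E|S_\sigma|=1/\sqrt2$. \qed

\section{The response of the minimax filter}\label{appB}
We prove Lemma \ref{isolated}. We use two classical inequalities. Harris's
inequality \cite{Ha} says that an increasing event and a decreasing event of
independent variables are negatively correlated. \v Sid\'ak's inequality
\cite{Si} says that $P(\max_t|Z_t|<\eta)\ge\prod_tP(|Z_t|<\eta)$ for every
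centered Gaussian vector.

Since $a\ge0$, both $Z_0$ and $W_{-1}$ are nondecreasing in every signal. By
Harris's inequality and symmetry,
\[
p(W)=2P(Z_0\ge\eta,\ W_{-1}=-1)\le F(-\eta)=1/T.
\]
The responses are nonnegative by Lemma \ref{pivot}.

\emph{Exceedances are isolated.} We show that
\begin{equation}\label{Sigma}
\Sigma:=\sum_{0<|k|<N}P(|Z_k|\ge\eta\mid Z_0=\eta)\longrightarrow0,
\end{equation}
by an estimate of the kind used by Berman \cite{Be} for Gaussian extremes. For
$1\le k<N$, let $r_k=\E[Z_0Z_k]\in[0,1)$ and $\chi_k=(1-r_k)/(1+r_k)$. Given
$Z_0=\eta$, the variable $Z_{\pm k}$ has mean $r_k\eta$ and variance $1-r_k^2$.
Its term in \eqref{Sigma} is thus at most
$2F(-\eta\sqrt{\chi_k})\le e^{-\chi_k\eta^2/2}$.

For $j\ge1$ the sequence $a_j$ is nonincreasing, and $a_j\le C/\sqrt{\ell j}$.
With $y=\log(N/k)/\ell\in(0,1]$, \eqref{tail} gives
\[
r_k\le a_kA_{k-1}+\sum_{j\ge k}a_j^2
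\le\bar r+\frac C\ell+\frac C{\sqrt{\ell k}},\qquad
\bar r=\frac{y^2+2\epsilon y}{1+3\epsilon}.
\]
Next,
\[
\frac{2\bar r}{1+\bar r}
=y\cdot\frac{2y+4\epsilon}{1+3\epsilon+y^2+2\epsilon y}\le(1-\kappa)y,
\qquad\kappa=\frac{\epsilon(1-\epsilon)}7.
\]
Indeed, the denominator is at most $7$ and exceeds the numerator by
$(1-y-\epsilon)^2+\epsilon(1-\epsilon)$. The map $r\mapsto2r/(1+r)$ is
increasing and Lipschitz on $[0,\infty)$. Hence, for large $T$,
\[
\chi_k\ge1-(1-\kappa)y-\frac C\ell-\frac C{\sqrt{\ell k}}\ge\frac\kappa2.
\]
The Gaussian tail estimate gives $\eta^2/2=L-\frac12\log L+O(1)$. By the choice
of $N$, the difference $\omega=\eta^2/2-\ell$ tends to infinity. Thus
\[
e^{-\chi_k\eta^2/2}\le e^{-\kappa\omega/2}e^{-\chi_k\ell}
\le Ce^{-\kappa\omega/2}N^{-\kappa}k^{\kappa-1}e^{C\sqrt{\ell/k}}.
\]
The terms with $k<\ell$ sum to at most $C\ell N^{-\kappa}e^{C\sqrt\ell}$. Those
with $\ell\le k<N$ sum to at most $Ce^{-\kappa\omega/2}$. Both bounds tend to
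zero, which proves \eqref{Sigma}.

\emph{The pivotal probabilities.} Let $j<T$, and consider the events
\[
\Omega_1=\{W_{-N}=-1\},\qquad
\Omega_2=\{|Z_t|<\eta\text{ for all }N\le t\le j\}.
\]
The first depends on the signals up to time $-N$, and the second on those from
time $1$ onward. The variable $Z_0$ depends on the signals in between, so the
three are independent. We have $P(\Omega_1)=1/2$, and
$P(\Omega_2)\ge(1-2/T)^j$ by \v Sid\'ak's inequality. If both events occur and
$|Z_t|<\eta$ for $0<|t|<N$, then the event defining $I_j$ occurs. Therefore
\[
I_j\ge4f(\eta)\big(\tfrac12(1-2/T)^j-\Sigma\big)
=(2-o(1))f(\eta)e^{-2j/T},
\]
uniformly for $j<T$. Finally, $Tf(\eta)\ge\eta\sim\sqrt{2L}$. Substituting into
Lemma \ref{pivot} completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{BLA} A. Bel Hadj Ayed, G. Loeper and F. Abergel, \emph{Robustness of
mathematical models and technical analysis strategies}, arXiv:1605.00173 (2016).

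\bibitem{Be} S. M. Berman, \emph{Limit theorems for the maximum term in
stationary sequences}, Ann. Math. Statist. \textbf{35} (1964), 502--516.

\bibitem{BCFA} N. Brunel, F. S. Chance, N. Fourcaud and L. F. Abbott,
\emph{Effects of synaptic noise and filtering on the frequency response of
spiking neurons}, Phys. Rev. Lett. \textbf{86} (2001), 2186--2189.

\bibitem{Fe} W. Feller, \emph{An introduction to probability theory and its
applications}, Vol.~II, 2nd ed., Wiley, 1971.

\bibitem{GP} N. G\^arleanu and L. H. Pedersen, \emph{Dynamic trading with
predictable returns and transaction costs}, J. Finance \textbf{68} (2013),
2309--2340.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya,
\emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{Ha} T. E. Harris, \emph{A lower bound for the critical probability in
a certain percolation process}, Proc. Cambridge Philos. Soc. \textbf{56}
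(1960), 13--20.

\bibitem{HBMMW} N. Hey, J.-P. Bouchaud, I. Mastromatteo, J. Muhle-Karbe and
K. Webster, \emph{The cost of misspecifying price impact}, arXiv:2306.00599
(2023).

\bibitem{LDPB} J. de Lataillade, C. Deremble, M. Potters and J.-P. Bouchaud,
\emph{Optimal trading with linear costs}, arXiv:1203.5957 (2012).

\bibitem{Le} O. V. Lepski, \emph{On a problem of adaptive estimation in
Gaussian white noise}, Theory Probab. Appl. \textbf{35} (1990), 454--466.

\bibitem{MS1} C. Ma and P. Smith, \emph{Optimal two-parameter portfolio
management strategy with transaction costs}, arXiv:2411.07949 (2024).

\bibitem{MS2} C. Ma and P. Smith, \emph{On the effect of alpha decay and
transaction costs on the multi-period optimal trading strategy},
arXiv:2502.04284 (2025).

\bibitem{MC} M. J. P. Magill and G. M. Constantinides, \emph{Portfolio
selection with transactions costs}, J. Econom. Theory \textbf{13} (1976),
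245--263.

\bibitem{Me} V. I. Melnikov, \emph{Schmitt trigger: a solvable model of
stochastic resonance}, Phys. Rev. E \textbf{48} (1993), 2481--2489.

\bibitem{Si} Z. \v Sid\'ak, \emph{Rectangular confidence regions for the means
of multivariate normal distributions}, J. Amer. Statist. Assoc. \textbf{62}
(1967), 626--633.

\bibitem{Sm} M. Smerlak, \emph{Optimal trading filters and the value of
predictive signals}, arXiv:2610.24558 (2026).

\bibitem{Sp} F. Spitzer, \emph{The Wiener--Hopf equation whose kernel is a
probability density}, Duke Math. J. \textbf{24} (1957), 327--343.

\bibitem{Wi} M. Wildi, \emph{Sign accuracy, mean-squared error and the rate of
zero crossings: a generalized forecast approach}, arXiv:2601.06547 (2026).

\end{thebibliography}

\end{document}
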